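# When Does Grid Pruning Keep the Peaks? Sharp Thresholds for Adaptive Superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koulouri, Heins and Burger proposed to deconvolve sparse peaks by solving an $\ell_1$-norm problem on a grid, deleting the cells without nonzero coefficients, refining the others and repeating. A deleted cell never returns, so we ask when this scheme keeps the peaks it is looking for. For two positive Gaussian peaks on a line and any initial grid, the noiseless nonnegative scheme keeps both peaks, for all their positions, if and only if the amplitude ratio is at most $(35+13\sqrt{13})/18\approx4.548$. For general kernels and data, convergence from fine grids is governed by a matrix that does not depend on the grid size. When this matrix is too large, a peak is lost for almost every position, however fine the initial grid. We compute its limit for clusters of Gaussian peaks. For $L$ close peaks on a line, a margin of $\lceil L/2\rceil$ cells around each nonzero coefficient suffices, and no smaller margin works in general. For two peaks at distance $\Delta$ in dimension $d\ge2$, the critical margin has order $\Delta^{-(d-1)/d}$.

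## I. Introduction

### A. Deconvolution of sparse peaks on pruned grids

Sparse peak deconvolution estimates a measure $\mu=\sum_l\gamma_l\delta_{\xi_l}$ from a blurred and possibly noisy observation $f\approx G*\mu$. A standard estimate is a minimizer $\mu^*$ of

$$J(\nu)=\tfrac12\|G*\nu-f\|^2+\lambda\|\nu\|_{TV}.\tag{1.1}$$

On a grid, this is an $\ell_1$-norm problem. Koulouri, Heins and Burger [1] studied how its solution surrounds a single off-grid peak and built an adaptive scheme on this analysis. The scheme discards every mesh element whose nodes all have zero coefficients, and refines the remaining ones.

Each step is cheap, but a mistaken deletion is permanent. With several peaks, the discretization error at one peak also displaces the others. Three questions follow:

- If the initial grid does not separate two peaks, does the scheme still find both?
- Does a sufficiently fine initial grid guarantee convergence to $\mu^*$?
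- How many cells must be kept around each nonzero coefficient when the peaks are close?

### B. Related works

Refinement around the current support goes back at least to Malioutov, Çetin and Willsky [2]. Neither [1] nor [2] proves convergence. Problem (1.1) was analyzed in [3], [4], and its solutions on fixed thin one-dimensional grids in [4], [5].

The closest convergence results use the dual certificate away from the grid. Exchange and conditional gradient methods insert its maximizers and converge linearly under nondegeneracy [6], [7]. Flinth, de Gournay and Weiss [8] obtain linear convergence for dyadic refinement driven by upper bounds on the certificate. Their grids are nested, and they leave the removal of points open. We know of no convergence criterion for refinement that uses only the support and deletes cells permanently.

On the continuum, positive Gaussian peaks can be recovered without separation [9]. Denoyelle, Duval and Peyré [10] proved support stability for $L$ positive peaks at spacing $\Delta$ when $\lambda/\Delta^{2L-1}$ is small. Poon and Peyré [11] studied clusters in higher dimensions. We need the larger scale $\lambda\asymp\Delta^{2L-2}$, where the solution is displaced by a fixed fraction of the spacing. Our analysis there adapts the rescaled implicit function argument of [10].

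The matrix $S+Q$ below is, up to scaling, a Schur complement of the sensitivity matrix in [12]. Lemma 4.1 is a standard localization estimate of the kind used in [6], [8].

### C. Contributions

*1) Theoretical:*

- We find the exact amplitude ratio up to which two positive Gaussian peaks on a line are always kept (Theorem 3.1). There is no condition on the separation or the grid size.
- We give criteria for convergence and for almost sure failure in every dimension (Theorem 4.3), and a sharp local criterion on the line (Theorem 4.4).
- We determine the margin needed for close peaks, exactly on the line (Theorem 5.2) and up to constants for pairs in higher dimensions (Theorem 5.3).

*2) Practical:* With a sufficient margin, the scheme converges linearly with a bounded number of nodes per step. The one-cell margin of [1] can fail for three noiseless peaks on a line. On Cartesian grids in the plane, every fixed margin can fail for two.

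## II. Deconvolution by pruning and refinement

### A. The scheme

Let $\Omega\subset\mathbb R^d$ be a compact box, $h>0$ and $h_n=2^{-n}h$. The *cells* of level $n$ are the closed cubes of the lattice $h_n\mathbb Z^d$. Fix an integer *margin* $r\ge1$ and a nonempty union $\Omega_0\subset\Omega$ of cells of level $0$. For $n=0,1,\dots$:

- **a)** Let $\mu_n$ minimize $J$ among measures on $\Omega_n\cap h_n\mathbb Z^d$. The nodes in its support are called *active*.
- **b)** Let $\Omega_{n+1}$ be the union of the level-$n$ cells of $\Omega_n$ that lie in $x+rh_n[-1,1]^d$ for some active node $x$.

For $r=1$, a cell is kept exactly when it has an active vertex. For $d=1$, this is the scheme of [1], run without a stopping rule or a numerical threshold on the coefficients. For $d\ge2$, it is the Cartesian counterpart of that scheme, which uses triangles and centroids.

A point is *lost* if it lies outside some $\Omega_n$, and *kept* otherwise. The sets $\Omega_n$ are closed and decreasing. Hence $\mu_n$ cannot converge weakly to a measure with an atom at a lost point.

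### B. Optimality conditions

We assume that $G$ is symmetric and that $\phi(x)=G(\cdot-x)$ is a $C^3$ map into $L^2(\mathbb R^d)$. Put $H=G*G$ and, for $\lambda>0$,

$$\eta_\nu(x)=\lambda^{-1}\langle\phi(x),f-G*\nu\rangle .$$

A measure $\nu$ minimizes $J$ on a compact set $X$ if and only if $|\eta_\nu|\le1$ on $X$ and $\eta_\nu$ equals the sign of $\nu$ on its support [3], [4]. All minimizers on $X$ have the same $\eta_\nu$.

In Sections III and V, the kernel is Gaussian, normalized so that $H(x)=e^{-|x|^2/2}$.

## III. Recoveries of two peaks from arbitrary grids

Let $d=r=1$ and $f=G*\mu$, where $\mu=\gamma_1\delta_{\xi_1}+\gamma_2\delta_{\xi_2}$, $\gamma_1\ge\gamma_2>0$ and $\xi_1\neq\xi_2$. In this section only, step a) is solved over nonnegative measures with $\lambda=0$, so that the target is $\mu$ itself. The solution $\nu$ is unique. It is characterized by

$$p:=H*(\mu-\nu)\le0\ \text{ at all nodes},\qquad p=0\ \text{ at the active nodes}.\tag{3.1}$$

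Define

$$R^*=\frac{4}{\max_{0\le\theta\le1}\theta(1-\theta)(4-\theta)}=\frac{35+13\sqrt{13}}{18}.$$

**Theorem 3.1.** *Fix any $h>0$ and any $\Omega_0$.*

*(a) If $\gamma_1/\gamma_2\le R^*$ and $\xi_1,\xi_2\in\Omega_0$, both peaks are kept. At every level, at most four nodes are active and each peak is within $h_n$ of one of them. Moreover, $\mu_n\to\mu$ weakly.*

*(b) If $\gamma_1/\gamma_2>R^*$, the weaker peak is lost for a nonempty open set of positions $(\xi_1,\xi_2)$, with both peaks in the same initial cell.*

### A. Sign rules

Use the current grid size $h_n$ as the unit of length. The kernel becomes $K(x,t)=q^{-(x-t)^2/2}$, where $q=e^{h_n^2}>1$. For a finite set $A$, put

$$K_A(x,t)=K(x,t)-K(x,A)K(A,A)^{-1}K(A,t),\qquad\omega_A(x)=\prod_{a\in A}(x-a).$$

The Gaussian kernel is strictly totally positive: $\det[K(x_i,t_j)]>0$ for increasing sequences $(x_i)$ and $(t_j)$ [13]. A minor of $K_A$ is the corresponding minor of $K$ bordered by $A$, divided by $\det K(A,A)$. The minors of orders one and two give the following rules.

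**(S1)** $K_A(x,t)$ has the sign of $\omega_A(x)\omega_A(t)$.

**(S2)** For $\theta<y$ outside $A$, the ratio $\Lambda_A(t)=|K_A(t,y)/K_A(t,\theta)|$ is strictly increasing on $\mathbb R\setminus A$.

Descartes' rule for exponential sums [13] gives a third.

**(S3)** If $\nu\ne\mu$, the number of real zeros of $p$ is at most the number of sign changes in the ordered atoms of $\mu-\nu$.

The constant $R^*$ enters through the next inequality, proved in Appendix A.

**Lemma 3.2.** *Let $q>1$, let $k>x\ge3$ be integers, and let $0<\theta<1$ and $x-1\le y\le x$. If $A=\{0,1\}$ or $A=\{0,1,k\}$, then $\Lambda_A(x)>R^*$.*

### B. Recovery below the threshold

*Proof of Theorem 3.1(a).* Let $A$ be the active set. The measure $\mu-\nu$ has at most two positive atoms, so (S3) gives $|A|\le4$.

Suppose that the current domain contains both peaks, and that one peak $y$ lies in a cell $[x-1,x]$ of the domain with no active endpoint. After reflection and normalization, $\mu=R\delta_\theta+\delta_y$ with $\theta<y$. We show that $R>R^*$.

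Since $p$ vanishes on $A$,

$$p(t)=K_A(t,y)+RK_A(t,\theta).$$

By (S1), $K_A(x,y)>0$. The condition $p(x)\le0$ therefore forces $\theta\notin A$, an odd number of active nodes between $\theta$ and $y$, and $R\ge\Lambda_A(x)$. By (S2),

$$\operatorname{sign}p(t)=\operatorname{sign}\big(\omega_A(t)\omega_A(\theta)\big)\qquad(t<x,\ t\notin A).\tag{3.2}$$

Take a cell of the domain containing $\theta$. An inactive endpoint of this cell would have $p>0$ by (3.2). So both endpoints are active. Translate them to $0$ and $1$. Then $0<\theta<1$ and $x\ge3$.

The leftmost atom of $\mu-\nu$ is negative, so $p(t)<0$ as $t\to-\infty$. By (3.2), an odd number of active nodes lie to the left of $\theta$. Hence two or four lie to the left of $y$. Four would give four zeros of $p$ and only three sign changes, contrary to (S3). Thus $A$ is $\{0,1\}$, $\{0,1,k\}$ or $\{0,1,k,k'\}$, with $x<k<k'$.

In the first two cases, Lemma 3.2 gives $R>R^*$. In the third, put $A'=\{0,1,k\}$. The equation $p(k')=0$ reads

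$$K_{A'}(k',y)+RK_{A'}(k',\theta)=\nu(\{k'\})K_{A'}(k',k')>0 .$$

By (S1), the first term is negative and the second is positive. Hence $R>\Lambda_{A'}(k')>\Lambda_{A'}(x)>R^*$.

By induction, both peaks are kept, each in a cell with an active endpoint. Rounding the peaks to nodes shows that $\|G*(\mu_n-\mu)\|\to0$. The positive measures $\mu_n$ have bounded mass because $H>0$ and $\Omega$ is compact. Injectivity of Gaussian convolution identifies every weak limit with $\mu$. ∎

### C. Loss above the threshold

*Proof of Theorem 3.1(b).* Assume $[0,h]\subset\Omega_0$ and put $R=\gamma_1/\gamma_2$. Choose $\theta\in(0,1)$ such that

$$4<R\,\theta(1-\theta)(4-\theta)<6.\tag{3.3}$$

In units of $h_n$, with $n$ large, take $\mu=R\delta_\theta+\delta_2$.

At each earlier level, both peaks lie in one cell $[0,2^j]$, $j\ge1$. The solution of $p(0)=p(2^j)=0$ supported on these two nodes has positive weights, by Cramer's rule and total positivity. By (S1), it has $p<0$ outside the cell. So the active set is $\{0,2^j\}$, and $\Omega_n$ is $[0,4]$ or $[-2,4]$.

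At level $n$, try $A=\{0,1,4\}$. As $q\to1$, the leading term of $\det[K(x_i,t_j)]$ is a positive multiple of the product of the two Vandermonde determinants. The weights therefore tend to those of Lagrange interpolation, as in [14]. These are

$$\frac{R(1-\theta)(4-\theta)-2}{4},\qquad\frac{R\theta(4-\theta)+4}{3},\qquad\frac{2-R\theta(1-\theta)}{12},$$

and they are positive by (3.3). Likewise,

$$\frac{p(t)}{K_A(2,2)}\longrightarrow\frac{t(t-1)(t-4)}{16}\big(R\theta(1-\theta)(4-\theta)-4\big),$$

which is negative at $t=-2,-1,2,3$. So $A$ is the active set for large $n$.

All these inequalities are strict. They persist for positions near $(\theta,2)$, and the weaker peak is lost whenever it lies slightly to the right of $2$. ∎

## IV. Recoveries of multiple peaks from fine grids

### A. The displacement matrix

We return to (1.1), with $\lambda>0$ and arbitrary signs, kernel and data. Let $\mu^*=\sum_{l=1}^La_l\delta_{z_l}$ be a minimizer on $\Omega$ whose peaks are interior points. Write $s_l=\operatorname{sign}a_l$ and $\eta=\eta_{\mu^*}$. We assume that $\mu^*$ is *nondegenerate*:

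- $|\eta|<1$ on $\Omega\setminus\{z_1,\dots,z_L\}$;
- each $B_l=-s_l\nabla^2\eta(z_l)$ is positive definite;
- the vectors $\phi(z_l)$ and $\partial_i\phi(z_l)$ are linearly independent.

Let $\Pi$ be the projection onto the orthogonal complement of the vectors $\phi(z_l)$. Define symmetric positive definite matrices on $(\mathbb R^d)^L$ by

$$u^TSu=\Big\|\Pi\sum_la_lD\phi(z_l)u_l\Big\|^2,\qquad Q=\operatorname{diag}(Q_l),\quad Q_l=\lambda|a_l|B_l.$$

The *displacement matrix* is $M=(S+Q)^{-1}Q$. In this section, constants depend on the problem but not on the grid.

**Lemma 4.1.** *Let $\nu$ minimize $J$ on the nodes of a union of cells of size $h$ that contains all $z_l$. For small $h$, we have $J(\nu)-J(\mu^*)=O(h^2)$ and $\nu=\sum_l\nu_l$, where*

$$s_l\nu_l\ge0,\quad\nu_l(\Omega)=a_l+O(h),\quad |x-z_l|=O(h)\ \text{ and }\ \eta_\nu(x)=s_l\ \text{ on }\operatorname{supp}\nu_l.\tag{4.1}$$

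*Proof.* Rounding the $z_l$ to nodes in the identity

$$J(\nu)-J(\mu^*)=\tfrac12\|G*(\nu-\mu^*)\|^2+\lambda\Big(\|\nu\|_{TV}-\int\eta\,d\nu\Big)$$

gives the first claim. Both terms on the right are nonnegative, so $\|\eta_\nu-\eta\|_{C^2}=O(h)$.

Thus $|\eta_\nu|<1$ outside fixed small balls around the $z_l$. In each ball, $s_l\eta_\nu$ is positive and uniformly concave, with gradient $O(h)$ at $z_l$. Its value at an active node is at least its value at the node nearest to $z_l$, so active nodes lie within $O(h)$ of $z_l$.

Finally, $\|\nu\|_{TV}$ is bounded, so $\sum_l(\nu_l(\Omega)-a_l)\phi(z_l)=O(h)$. Linear independence gives the masses. ∎

We say that the scheme *converges* if all $z_l$ are kept. By Lemma 4.1, the errors in positions and masses are then $O(h_n)$, and the number of nodes stays bounded.

**Lemma 4.2.** *Let $\nu$ satisfy (4.1). Write the barycenter of $\nu_l$ as $\bar x_l=z_l+hu_l$, and put $e=M^{-1}u$. Then $\|\eta_\nu-\eta\|_{C^2}=O(h)$ and, for bounded $v$,*

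$$s_l\eta_\nu(\bar x_l+hv)=s_l\eta_\nu(\bar x_l)-h^2\big(v^TB_le_l+\tfrac12v^TB_lv\big)+O(h^3).\tag{4.2}$$

*Proof.* Taylor expansion gives

$$G*(\nu-\mu^*)=\sum_l(\nu_l(\Omega)-a_l)\phi(z_l)+h\sum_la_lD\phi(z_l)u_l+O(h^2),$$

which proves the first claim. On $\operatorname{supp}\nu_l$, we have $\eta_\nu=s_l$ and $\eta=s_l+O(h^2)$. Hence $(\eta_\nu-\eta)(z_l)=O(h^2)$ for every $l$, and

$$G*(\nu-\mu^*)=h\,\Pi\sum_la_lD\phi(z_l)u_l+O(h^2).$$

It follows that $\lambda a_l\nabla\eta_\nu(\bar x_l)=-h[(S+Q)u]_l+O(h^2)$. Equivalently, $s_l\nabla\eta_\nu(\bar x_l)=-hB_le_l+O(h^2)$. The Hessian of $s_l\eta_\nu$ is $-B_l+O(h)$ at distance $O(h)$ from $z_l$, which gives (4.2). ∎

### B. Convergence and failure in any dimension

Let

$$V_l=\{w\in\mathbb R^d:\ v^TB_lw+\tfrac12v^TB_lv\ge0\ \text{ for all }v\in\mathbb Z^d\}$$

be the Voronoi cell of $\mathbb Z^d$ in the metric $B_l$. It is a symmetric polytope with $0$ in its interior. Put

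$$V=V_1\times\dots\times V_L,\qquad\rho=\max_{e\in V}\|Me\|_\infty,\qquad\bar V=\max_{e\in V}\|e\|_\infty .$$

We call $(z,h)$ *generic* if the sequence $2^nz/h$ is dense modulo $\mathbb Z^{dL}$. By Weyl's criterion [15], this holds if $k\cdot z/h$ is normal in base $2$ for every nonzero $k\in\mathbb Z^{dL}$. In particular, for each $h$, it holds for almost every $z$.

**Theorem 4.3.**

*(a) Suppose that $\rho>r$. For every generic $(z,h)$ and every $\Omega_0$, a peak of $\mu^*$ is lost. Moreover, there are $C,\beta,h_*>0$ such that, for $h\le h_*$ and $0<\varepsilon<1$,*

$$\max_l\operatorname{dist}\Big(z_l,\bigcap_n\Omega_n\Big)\ge\varepsilon h$$

*unless $z/h$ modulo $\mathbb Z^{dL}$ belongs to a set of measure at most $C\varepsilon^\beta$. This set does not depend on $h$.*

*(b) Suppose that $r\ge2\rho+3\bar V$ and that $\Omega_0$ contains a fixed neighbourhood of the peaks. Then the scheme converges for all sufficiently small $h$.*

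Thus, in case (a), infinitely many refinements typically improve on a fine initial grid by only a bounded factor. The proof shows that the solution can remain on the same nodes while the domain shrinks past a peak.

*Proof of (a).* Choose $c\in(0,1)$ and a closed cube $U$ with nonempty interior such that $M^{-1}U\subset\operatorname{int}V$ and $\|u\|_\infty\ge r+c$ on $U$. The compact set $U'=\{tu:0\le t\le1,\ u\in U\}$ also satisfies $M^{-1}U'\subset\operatorname{int}V$.

*Step 1: solutions with one node per peak.* Let $h\le h_*$, with $h_*$ small. Suppose that $u\in U'$ and that all points $x_l=z_l+hu_l$ are nodes of the domain. We claim that they are exactly the active nodes.

Define $\nu=\sum_lc_l\delta_{x_l}$ by the linear equations $\eta_\nu(x_l)=s_l$. Then $c_l=a_l+O(h)$, so Lemma 4.2 applies. Nondegeneracy and uniform concavity give $|\eta_\nu|<1$ at distance at least $C_0h$ from the $x_l$, for a constant $C_0$. At the boundedly many other nodes $x_l+hv$, $v\ne0$, the same inequality follows from (4.2), because $e_l$ lies in a compact subset of $\operatorname{int}V_l$. So $\nu$ is optimal. It is unique because the $\phi(x_l)$ are linearly independent.

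*Step 2: loss of a peak.* Fix $m$ such that $2^{-m}\|u\|_\infty\le1/2$ on $U$. Suppose that $h_n\le h_*$ and

$$-z/h_n\in2^{-m}U+\mathbb Z^{dL}.\tag{4.3}$$

Then $x_l=z_l+h_{n+m}u_l\in h_n\mathbb Z^d$ for some $u\in U$ and all $l$.

If some $x_l\notin\Omega_n$, no cell at $x_l$ belongs to $\Omega_n$, and $\operatorname{dist}(z_l,\Omega_n)\ge h_n/2$. Otherwise, Step 1 applies successively at levels $n,\dots,n+m$, with displacements $2^{-m}u,\dots,u$. Here we use that an active node always belongs to the next domain. Consequently,

$$\Omega_{n+m+1}\subset\bigcup_l\big(x_l+rh_{n+m}[-1,1]^d\big).$$

In both cases, some peak is at distance at least $c2^{-m}h_n$ from $\Omega_{n+m+1}$.

*Step 3: occurrence of (4.3).* For generic $(z,h)$, condition (4.3) holds infinitely often, which proves the first assertion. For the second, note that $2^{-m}U$ contains a dyadic cube, of side $2^{-b}$ say. For a uniformly distributed point of the torus, visits to this cube after $0,b,2b,\dots$ doublings are independent. The set of points that miss it $j$ times has measure $(1-2^{-bdL})^j$. Outside this set, the distance is at least $c2^{-m-jb}h$. ∎

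*Proof of (b).* Consider a minimizer on all nodes of $\Omega_0$ at a small grid size $h$. Compare an active node $\bar x_l+hv$ with its lattice neighbours in (4.2). Since finitely many inequalities define $V_l$, we obtain $e_l+v\in(1+O(h))V_l$. Averaging with respect to $\nu_l$ gives $e_l\in(1+O(h))V_l$. Therefore

$$\|u_l+v\|_\infty\le\rho+2\bar V+O(h).$$

Fix $t$ with $\rho+2\bar V<t<2r/3$. We show by induction that $\Omega_n$ contains the cubes $z_l+th_n[-1,1]^d$. If it does, it supports a minimizer on the full grid $\Omega_0\cap h_n\mathbb Z^d$, so $\mu_n$ is such a minimizer. Each cube then contains an active node $x$. Since $3t/2<r$, the cube of half the size lies in the interior of both $\Omega_n$ and $x+rh_n[-1,1]^d$. It is therefore contained in $\Omega_{n+1}$. ∎

### C. The sharp criterion on the line

For $d=1$, we have $V_l=[-\frac12,\frac12]$ and $\rho=\frac12\max_l\sum_k|M_{lk}|$. The boundary of the pruned domain can also constrain the solution. To account for this, define

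$$\mathcal U=\big\{u\in\mathbb R^L:\ u_l(M^{-1}u)_l\le\tfrac12|u_l|\ \text{ for all }l\big\},\qquad\rho^*=\max_{u\in\mathcal U}\|u\|_\infty .$$

Multiplying the inequalities by $Q_l$ and summing gives

$$u^T(S+Q)u\le\tfrac12\sum_lQ_l|u_l|\qquad(u\in\mathcal U).\tag{4.4}$$

So $\mathcal U$ is compact. It contains $MV$, and hence $\rho\le\rho^*$.

Fix small open intervals around the $z_l$. We call a domain *admissible* if it meets each of them in an interval containing $z_l$.

**Theorem 4.4.** *Let $d=1$. If $\rho^*<r$, the scheme converges for all sufficiently small $h$ and every admissible $\Omega_0$. If $\rho^*>r$ and the $z_l$ are linearly independent over $\mathbb Q$, there are arbitrarily small $h$ and admissible $\Omega_0$ for which a peak is lost.*

*Proof.* On an admissible domain, strict concavity shows that each $\nu_l$ has one node or two adjacent nodes. If $u_l>0$, its rightmost node $\bar x_l+hv$ has $v\ge0$, and the left neighbour of that node belongs to the domain. Comparing the two in (4.2) gives $e_l\le\frac12-v+O(h)$. Similarly, $u_l<0$ gives $e_l\ge-\frac12-O(h)$. Thus every limit point of $u$ as $h\to0$ lies in $\mathcal U$.

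If $\rho^*<r$, it follows that $\|u\|_\infty<r$ for small $h$, uniformly in the domain. Each $z_l$ is then at distance less than $rh$ from an active node. The next domain is again admissible, and induction proves convergence.

If $\rho^*>r$, take $u\in\mathcal U$ with $\|u\|_\infty>r$ and shrink it slightly. Then move each zero coordinate slightly, in the direction opposite to the sign of $e_l=(M^{-1}u)_l$, or in either direction if $e_l=0$. We obtain a closed ball of vectors with $\|u\|_\infty>r$, all $u_l\neq0$ and $e_l\operatorname{sign}u_l<\frac12$.

By Kronecker's theorem [15], there are arbitrarily small $h$ such that all $x_l=z_l+hu_l$ are nodes, for some $u$ in this ball. Let $\Omega_0$ consist of the cells that meet the open intervals between $x_l$ and $z_l$. Its other nodes are $x_l+hv$ with $vu_l<0$, and these satisfy $ve_l+v^2/2>0$. As in Step 1 above, the active set is $\{x_l\}$. A peak is lost in the first step. ∎

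Dropping $S$ from (4.4) and completing the squares gives

$$\rho^*<\frac14\Big(1+\sqrt{\textstyle\sum_lQ_l/\min_lQ_l}\Big).$$

In particular, the margin $r=1$ suffices on fine grids whenever $\sum_lQ_l\le9\min_lQ_l$.

## V. Recoveries of close peaks

### A. Single spatial dimension

Let $f=G*\sum_{l=1}^L\gamma_l\delta_{\Delta y_l}$, where $G$ is Gaussian, $L\ge2$, $\gamma_l>0$ and the $y_l$ are distinct. We assume that $0$ is interior to $\Omega$ and let $\Delta\to0$.

Let $P$ be the monic orthogonal polynomial of degree $L-1$ for $\nu_0=\sum_l\gamma_l\delta_{y_l}$. Let $\Sigma$ be the sum of its roots and $N=\int P^2d\nu_0$. We take

$$\lambda=\tau\,\frac{N\Delta^{2L-2}}{(2L-3)!!},\qquad0<\tau<1.\tag{5.1}$$

Let $Y$ be the $L\times L$ Jacobi matrix of $\nu_0$, that is, the matrix of multiplication by $x$ in its orthonormal polynomials. Define $Y_\tau$ by multiplying the last pair of off-diagonal entries by $\sqrt{1-\tau}$ and replacing $Y_{LL}$ by

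$$b_\tau=\frac{LY_{LL}+\tau\Sigma}{L+(L-1)\tau}.$$

Let $\zeta_l$ be the eigenvalues of $Y_\tau$, and let $\pi_l$ be the squared last components of its unit eigenvectors. Then $\pi_l>0$ and $\sum_l\pi_l=1$.

**Proposition 5.1.** *For small $\Delta$, problem (1.1) has a nondegenerate minimizer with $L$ positive peaks. As $\Delta\to0$, its amplitudes have positive limits, and*

$$\frac{z_l}\Delta\to\zeta_l,\qquad B_l\asymp\Delta^{2L-2},\qquad\frac{Q_k}{Q_l}\to\frac{\pi_l}{\pi_k},\qquad M_{lk}\to\kappa\pi_l,\qquad\kappa=\frac{(2L-1)\tau}{L+(L-1)\tau}.$$

*For fixed $\tau$ and small $\Delta$, the map $(\gamma,y)\mapsto(a,z)$ is a local diffeomorphism.*

The proof is in Appendix B. By the last assertion, $(z,h)$ is generic for every fixed $h$ and almost every nearby cluster.

**Theorem 5.2.** *As $\Delta\to0$, both $\rho$ and $\rho^*$ tend to $\frac L2\kappa\max_l\pi_l$. Consequently:*

*(a) If $r\ge L/2$, then for each $\tau$ and all small $\Delta$, the scheme converges from every sufficiently fine grid on an admissible domain.*

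*(b) If $r<L/2$ and $P(b_1)\ne0$, then for each $\tau$ close to $1$, all small $\Delta$ and every $h$, the scheme loses a peak of $\mu^*$ for almost every nearby cluster.*

The condition $P(b_1)\neq0$ excludes only a null set of clusters.

*Proof.* The limit of $\rho$ follows from Proposition 5.1. For $u\in\mathcal U$, put $E=\sum_jQ_j|u_j|$. By the Cauchy–Schwarz inequality and (4.4),

$$(w^Tu)^2\le\tfrac12E\,w^TMQ^{-1}w\qquad\text{for all }w.$$

Taking $w_j=Q_j\operatorname{sign}u_j$ gives $E\le\frac12\sum_{j,k}Q_j|M_{jk}|$. Taking a coordinate vector then gives

$$u_l^2\le\frac{M_{ll}}{4Q_l}\sum_{j,k}Q_j|M_{jk}|\longrightarrow\Big(\frac L2\kappa\pi_l\Big)^2.$$

Since $\rho\le\rho^*$, the two limits agree. They are less than $L/2$, so Theorem 4.4 gives (a).

If $P(b_1)\ne0$, then $b_1$ is a simple eigenvalue of $Y_1$, with the last coordinate vector as eigenvector. Hence $\kappa\max_l\pi_l\to1$ as $\tau\to1$. This gives $\rho>r$, which persists for nearby clusters, and Theorem 4.3(a) proves (b). ∎

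*Example.* For $y=(-1,0,1)$ and $\gamma=(1,1,1)$, we have $\lambda=\frac29\tau\Delta^4$ and $\max_l\pi_l=2/(3-\tau)$. Hence

$$\lim_{\Delta\to0}\rho=\frac{15\tau}{(3+2\tau)(3-\tau)}.$$

For small $\Delta$, the one-cell margin therefore converges from fine grids if $\tau<\frac32\sqrt6-3\approx0.674$. For $\tau$ between this value and $1$, it fails for almost every nearby triple.

### B. Higher spatial dimension

Let $d\ge2$ and $L=2$, and keep the choice (5.1). Place the peaks at $c+\Delta y_l\mathbf n$, where $\mathbf n$ is uniform on the unit sphere. The centre $c$ is independent of $\mathbf n$ and has a density with compact support in the interior of $\Omega$. Put $r_\Delta=\Delta^{-(d-1)/d}$.

**Theorem 5.3.** *There is a constant $C$, independent of $\Delta$, $h$ and $r$, such that the following hold for small $\Delta$.*

*(a) For every $h$, the probability that the scheme converges is at most $C(r/r_\Delta)^d$.*

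*(b) With probability at least $1-C(r_\Delta/r)^{d/(d-1)}$, the scheme converges from all sufficiently fine grids that cover a fixed neighbourhood of the peaks.*

*Proof.* Let $\eta_1$ be the one-dimensional certificate of Proposition 5.1, and place the corresponding measure on the line $c+\mathbb R\mathbf n$. Its certificate in $\mathbb R^d$ is

$$\eta(c+x\mathbf n+w)=\eta_1(x)e^{-|w|^2/2},\qquad w\perp\mathbf n .$$

So this measure is a nondegenerate minimizer, and

$$v^TB_lv=\beta_l(v\cdot\mathbf n)^2+|v_\perp|^2,\qquad\beta_l\asymp\Delta^2 .$$

By reflection symmetry, $M$ splits into a longitudinal and a transverse block. The first is the one-dimensional matrix. The second is bounded, since $\|Q^{1/2}MQ^{-1/2}\|_2\le1$ and the transverse entries $\lambda a_l$ of $Q$ are comparable. Thus $\rho\le C\bar V$.

Let $\delta$ be the minimum of $(v^TB_lv)^{1/2}$ over $l=1,2$ and nonzero $v\in\mathbb Z^d$. If $\delta<t$, some such $v$ has $|v|\le Ct/\Delta$ and $|v_\perp|<t$. Therefore

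$$\mathbb P(\delta<t)\le C\sum_{0<|v|\le Ct/\Delta}(t/|v|)^{d-1}\le Ct^d/\Delta.\tag{5.2}$$

Each $V_l$ contains the $B_l$-ball of radius $\delta/2$. So $V$ contains $(c_0\delta/\Delta)(\mathbf n,\mathbf n)$ for a constant $c_0>0$. Proposition 5.1 then gives $\rho\ge c_1\delta/\Delta$ with $c_1>0$. By (5.2), $\mathbb P(\rho\le r)\le Cr^d\Delta^{d-1}$.

For every nonzero $(k_1,k_2)\in\mathbb Z^{2d}$, the variable $k_1\cdot z_1+k_2\cdot z_2$ has a density. This comes from $c$ if $k_1+k_2\ne0$, and from $\mathbf n$ otherwise. Hence $(z,h)$ is almost surely generic, and Theorem 4.3(a) proves (a).

In the metric $B_l$, the lattice has covolume $\sqrt{\beta_l}$. By Minkowski's second theorem, the product of its successive minima is at most a constant times this covolume [16]. Its covering radius is therefore at most $C\sqrt{\beta_l}\,\delta^{1-d}$. In Euclidean terms, $\bar V\le C\delta^{1-d}$. By (5.2),

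$$\mathbb P(2\rho+3\bar V>r)\le Cr^{-d/(d-1)}/\Delta .$$

Theorem 4.3(b) now proves (b). ∎

## VI. Discussion

The results describe two causes of failure. On a coarse grid, the error made in representing a strong peak can hide a weak one. On a fine grid, the peaks of the discrete solution move together. Their displacement, measured in cells, does not decrease under refinement.

The second effect can be reduced by widening the margin or by lowering $\lambda$. For example, Theorem 5.2 shows that $r=1$ suffices on fine grids for $L$ close peaks on a line when $\tau\le2L/(2L^2-3L+2)$.

Theorem 4.3(a) limits what continued refinement can achieve. It does not conflict with the experiments of [1], which stop at a prescribed mesh size. Theorem 3.1 concerns noiseless data and nonnegative coefficients, and we have not determined a corresponding threshold for the signed problem on coarse grids. Our results for $d\ge2$ do not cover the remeshed triangulations of [1].

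## VII. Conclusions

Pruning by the support alone recovers two positive Gaussian peaks on a line, at any separation and from any grid, up to the sharp amplitude ratio $R^*$. For the regularized problem, a fine initial grid does not ensure convergence, because the margin must also accommodate the displacements described by $M$. For close Gaussian peaks, the margin needed over the range (5.1) is $\lceil L/2\rceil$ on the line. For a pair in higher dimensions, it has order $\Delta^{-(d-1)/d}$.

## Appendix

### A. Proof of Lemma 3.2

*Step 1: removal of $k$.* For integers $j\ge2$, let

$$W_j(u)=\sum_{i=0}^{j-2}(1+q+\dots+q^{j-2-i})u^i .$$

This is the divided difference of the $j$th power at $1,q,u$. Thus $(u-1)(u-q)W_j(u)$ is $u^j$ plus an affine function. With $u=q^t$, it follows that

$$K_{\{0,1\}}(j,t)=q^{-(j^2+t^2)/2}(u-1)(u-q)W_j(u).$$

A further Schur complement gives

$$K_{\{0,1,k\}}(x,t)=K_{\{0,1\}}(x,t)\Big(1-\frac{\varphi(q^t)}{\varphi(q^k)}\Big),\qquad\varphi=\frac{W_k}{W_x}.$$

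By (S2), $\varphi$ is strictly increasing on $(0,\infty)$. We claim that it is convex. Let $\alpha+\beta u$ be a secant, so that $\beta>0$, and put $Z=W_k-(\alpha+\beta u)W_x$. Since $uW_x=W_{x+1}-c$ with $c>0$,

$$(u-1)(u-q)Z(u)=u^k-\beta u^{x+1}-\alpha u^x+\beta cu^2+\text{an affine function}.$$

This polynomial has at least four positive zeros, counted with multiplicity. By Descartes' rule, its coefficients of degree at least two have at least two sign changes. They have at most two, because there are either three of them or four with positive ends.

Hence the leading coefficient is positive and there are exactly four positive zeros. So $Z$ has exactly two positive zeros, both simple, and is negative between them. This proves convexity.

Convexity and $k\ge x+1$ give

$$1\ge\frac{\varphi(q^k)-\varphi(q^y)}{\varphi(q^k)-\varphi(q^\theta)}\ge\frac{q^k-q^y}{q^k-q^\theta}\ge\frac{q^{x+1}-q^y}{q^{x+1}-q^\theta}.$$

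For both choices of $A$, we conclude that $\Lambda_A(x)\ge T(y)/T(\theta)$, where

$$T(t)=q^{-t^2/2}\,|(q^t-1)(q^t-q)|\,(q^{x+1}-q^t)\,W_x(q^t).$$

*Step 2: removal of $\theta$.* Put $\epsilon=\ln q$ and $\sigma(t)=\sinh(\epsilon t/2)/(\epsilon t/2)$. Up to a positive constant, $T(t)=|t(t-1)|(x+1-t)E(t)$, where

$$E(t)=\sigma(t)\sigma(t-1)\cdot\frac{1-q^{t-x-1}}{x+1-t}\cdot q^{-(t-1)^2/2}\cdot W_x(q^t).$$

The function $\sigma$ is even and log-convex, with $\sigma(0)=1$. Hence $\sigma(\theta)\sigma(1-\theta)\le\sigma(1)$. The fraction is increasing for $t<x+1$, and the last two factors are increasing on $[0,1]$. So $E(\theta)\le E(1)$.

Also, $\theta(1-\theta)(x+1-\theta)\le4/R^*+(x-3)/4$. It remains to prove

$$y(y-1)(x+1-y)\frac{E(y)}{E(1)}>4+\frac{x-3}4R^*.\tag{A.1}$$

*Step 3: the case $x=3$.* Here $W_3(u)=1+q+u$, and direct substitution gives

$$\frac{E(2)}{E(1)}=\sigma(2)\cdot\frac{1+q}{2\sqrt q}\cdot\frac{3q}{1+2q}>1,\qquad\frac{T(3)}{T(2)}=\frac{1+q+q^3}{q^{3/2}+q^{5/2}}>1 .$$

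The second inequality follows from $q(q^{1/2}-1)(q^{3/2}-1)>0$. The first is (A.1) at $y=2$.

On $[2,3]$, the factors $q^t-1$, $q^t-q$ and $q^4-q^t$ are log-concave. The logarithm of the remaining factor $q^{-t^2/2}(1+q+q^t)$ has second derivative at most $-\epsilon+2\epsilon^2e^{-\epsilon}<0$. So $T$ is log-concave there, and $T(y)\ge T(2)$. This proves (A.1).

*Step 4: the case $x\ge4$.* Put $m=x-2\ge2$ and $w=q^{y-1}>1$. By log-concavity, $y(y-1)(x+1-y)$ is smallest at an endpoint of $[x-1,x]$. It is therefore at least $x(x-1)$.

We have $W_x(q^y)=\sum_{i=0}^m(q^i+\dots+q^m)w^i$, and the mean of $q^i,\dots,q^m$ increases with $i$. Chebyshev's sum inequality, with weights $m+1-i$, gives

$$\frac{W_x(q^y)}{W_x(q)}\ge\frac2{x(x-1)}\sum_{i=0}^m(m+1-i)w^i .$$

Furthermore, $q^{-(y-1)^2/2}\ge w^{-(m+1)/2}$, and the other factors of $E$ are larger at $y$ than at $1$. Dropping $i=0$ and pairing $i$ with $m+1-i$, we bound the left side of (A.1) from below by

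$$2\sum_{i=1}^m(m+1-i)w^{i-(m+1)/2}\ge2\sum_{i=1}^m\sqrt{i(m+1-i)}\ge2m^{3/2}.$$

Since $R^*<5$, this exceeds $4+(m-1)R^*/4$ for every $m\ge2$. ∎

### B. Proof of Proposition 5.1

*Step 1: rescaled optimality equations.* Write $e^{x^2/2}=\sum_jg_jx^j/j!$, so that $g_{2j}=(2j-1)!!$ and $g_{2j+1}=0$. Then $\lambda=\lambda_0\Delta^{2L-2}$, where $\lambda_0=\tau N/g_{2L-2}$.

We seek $z_l=\Delta\zeta_l$ and $a_l=\alpha_le^{z_l^2/2}$, treating $(\alpha,\zeta)$ as unknown for now. Put $\omega(X)=\prod_l(X-\zeta_l)$ and

$$d_j=\sum_l\gamma_le^{-\Delta^2y_l^2/2}y_l^j-\sum_l\alpha_l\zeta_l^j .$$

The function $F(x)=e^{x^2/2}(1-\eta(x))$ has Taylor coefficients

$$F_j=\big(g_j-\Delta^{j-2L+2}d_j/\lambda_0\big)/j!.$$

We require $F$ to have a double zero at each $z_l$. Let $\sum_{i<2L}c_{ij}X^i$ be the remainder of $X^j$ modulo $\omega^2$. The requirement becomes

$$d_i=\lambda_0\Delta^{2L-2-i}\Big(g_i+i!\sum_{j\ge2L}c_{ij}\Delta^{j-i}F_j\Big),\qquad0\le i<2L.\tag{B.1}$$

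The $c_{ij}$ and $d_j$ grow at most exponentially in $j$, locally uniformly in the parameters. Since $g_{2L-1}=0$, no negative power of $\Delta$ occurs. So (B.1) is analytic near $\Delta=0$. Using $c_{2L-1,2L}=2\sum_l\zeta_l$, we find that it reduces at $\Delta=0$ to

$$d_0=\dots=d_{2L-3}=0,\qquad d_{2L-2}=\tau N,\qquad d_{2L-1}=\tau N\,\frac{2L-1}L\sum_l\zeta_l.\tag{B.2}$$

*Step 2: solution of the limit system.* We use the standard correspondence of Gaussian quadrature [17]. Moments $m_0,\dots,m_{2L-1}$ with positive definite Hankel matrix $(m_{i+j})_{i,j<L}$ determine a unique positive measure with $L$ atoms, and they are smooth coordinates for it. So are its mass and Jacobi matrix.

Apply this to $\nu=\sum_l\alpha_l\delta_{\zeta_l}$. The first $2L-1$ equations in (B.2) preserve the monic orthogonal polynomials through degree $L-1$ and replace $N$ by $(1-\tau)N>0$. They therefore fix every entry of the Jacobi matrix as in $Y_\tau$, except its last diagonal entry

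$$b=\frac1{(1-\tau)N}\int xP^2d\nu .$$

This entry is a nonconstant affine function of the last moment. We have $\sum_l\zeta_l=\Sigma+b$ and $xP^2=x^{2L-1}-2\Sigma x^{2L-2}+\cdots$. The last equation of (B.2) thus reads

$$Y_{LL}-(1-\tau)b=\tau\Big(\frac{2L-1}L(\Sigma+b)-2\Sigma\Big),$$

and its unique solution is $b=b_\tau$.

In moment coordinates, the Jacobian of (B.2) is triangular and invertible. The implicit function theorem solves (B.1) for small $\Delta$, smoothly in $(\gamma,y)$. At $\Delta=0$, the mass is preserved and $Y\mapsto Y_\tau$ is linear and invertible. This proves the local diffeomorphism claim. From now on, $\alpha$, $\zeta$ and $\omega$ denote their limits.

*Step 3: nondegeneracy.* By (B.1), $F$ converges locally uniformly on $\mathbb C$ to $\sum_{j\ge2L}g_jx^j/j!$. The $2L$th derivative of this limit is positive on $\mathbb R$. Hermite's remainder formula

$$F(x)=\frac{F^{(2L)}(\tilde x)}{(2L)!}\prod_l(x-z_l)^2$$

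then gives $\eta<1$ on $\Omega$ away from the $z_l$. Also, $\eta>0$ on $\Omega$ for small $\Delta$, because it converges to $e^{-x^2/2}\sum_{j<2L}g_jx^j/j!$, the Gaussian limit certificate of [10]. The same formula gives

$$B_l\sim\frac{2g_{2L}}{(2L)!}\Delta^{2L-2}\omega'(\zeta_l)^2.$$

Distinct Gaussian translates and their derivatives are linearly independent. So the measure is a nondegenerate minimizer.

Orthogonality gives

$$(1-\tau)N=\int P(x)\frac{\omega(x)}{x-\zeta_l}\,d\nu=\alpha_lP(\zeta_l)\omega'(\zeta_l).$$

Hence

$$\pi_l=\frac{\alpha_lP(\zeta_l)^2}{(1-\tau)N}=(1-\tau)Nv_l,\qquad v_l:=\frac1{\alpha_l\omega'(\zeta_l)^2},$$

and

$$\Delta^{4-4L}Q_l\longrightarrow\frac{\tau N(2L-1)}{L\,(2L-1)!\,v_l}.\tag{B.3}$$

*Step 4: the limit of $M$.* Let $\psi_j$, $0\le j<2L$, be the divided difference of $\phi$ at the first $j+1$ entries of $(z_1,z_1,\dots,z_L,z_L)$. Let $\Gamma$ be the Gram matrix of the $\psi_j$, and let $D_{lj}$ be the coefficient of $a_l\phi'(z_l)$ in $\psi_j$.

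The matrix $S^{-1}$ is the derivative block of the inverse Gram matrix of the vectors $\phi(z_l)$, $a_l\phi'(z_l)$. Changing basis gives $S^{-1}=D\Gamma^{-1}D^T$. By the formula for divided differences,

$$D_{lj}=O(\Delta^{1-j}),\qquad\Delta^{2L-2}D_{l,2L-1}\to v_l,\qquad\psi_j\to\phi^{(j)}(0)/j!.$$

The identification of $\phi(x)$ with $e^{-x^2/2}(x^j/\sqrt{j!})_{j\ge0}$ preserves inner products. It shows that the limit of $\psi_j$ has squared distance $1/j!$ from the span of the preceding limits. Hence $\Gamma^{-1}$ stays bounded, and its last diagonal entry tends to $(2L-1)!$. Therefore

$$\Delta^{4L-4}S^{-1}\to(2L-1)!\,vv^T .$$

Together with (B.3), this gives

$$S^{-1}Q\longrightarrow\frac{(2L-1)\tau}{L(1-\tau)}\,\pi\mathbf 1^T .$$

Since $\mathbf 1^T\pi=1$ and $M=(I+S^{-1}Q)^{-1}S^{-1}Q$, we obtain $M\to\kappa\,\pi\mathbf 1^T$. ∎
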